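# Measuring the Energy of Many Principal Components with a Single Neuron

Claude

*Autonomous unpublished manuscript*

***Abstract*—A learning rule is presented that measures the energy of the $k$ leading principal components of an $N$-dimensional input without extracting them. It uses one linear neuron with an anti-Hebbian update and undamped momentum. Suppose that $n$ independent, identically distributed samples have mean energy at most one and satisfy a fourth-moment condition. Let $k\le N$ be large and $k/\log k\le n\le k^{2-\alpha}$, where $\alpha>0$ is small and fixed. The rule then attains expected error $O(\sqrt{k/(n\log k)})$ in one pass, with $O(N)$ stored numbers and $O(N)$ operations per sample. No eigenvalue gap or decay is assumed. For $N\ge 2k$, this order is optimal in two senses. No estimator, whatever its memory, improves on it over this class of inputs. Even on Gaussian inputs, no one-pass algorithm with at most $k^{3/2-\alpha}$ bits improves on it. The latter bound is proved by approximating the response of a small-memory algorithm to a hidden eigenvalue by a polynomial of logarithmic degree.**

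## I. Introduction

The first decision in data reduction by the Karhunen–Loève transform is how many components to keep. It rests on the energy $E_k=\lambda_1+\cdots+\lambda_k$, where the $\lambda_i$ are the ordered eigenvalues of the input covariance matrix.

Neural rules such as those of Oja [2] and Sanger [3] find principal components without forming this matrix. Bannour and Azimi-Sadjadi [1] proposed a recursive least squares rule whose gain also reports the variance of each component, so that neurons can be added until enough energy is retained. Finding $E_k$ in this way requires the whole network of $Nk$ weights to be trained. In the worst case, any method needs order $k/\varepsilon^2$ samples to find $k$ directions that retain energy $E_k-\varepsilon$ (see Section III). This raises the question of whether the size of the network can be determined much more cheaply than the network itself.

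Eigenvalues are known to be easier to estimate than eigenvectors. Kong and Valiant [5] recover a bounded spectrum from fewer samples than dimensions, for linear images of vectors with independent entries. Their estimator sums products along increasing cycles of the stored Gram matrix. Koltchinskii [6] treats smooth trace functionals of Gaussian covariances by combining sample covariance matrices. When the inputs are coordinate vectors, the spectrum is a sorted probability distribution, for which a logarithmic saving in samples is possible and optimal [7], [8]. Logarithmic savings are also known for noisy matrices [9] and quantum states [10].

Methods that economize on memory offer different guarantees. One-pass sketches estimate the residual energy to relative error, for arbitrary data, with order $Nk$ [11] or $k^2$ [12] numbers. The kernel polynomial method [13] with a random probe [14] keeps only a few vectors, but needs repeated products with the matrix. Its Chebyshev recursion has been analyzed with approximate products in [15], and with random minibatches, for eigenvector computation, in [16]. Memory lower bounds are known for null-vector problems [17], sparse principal components [18] and noiseless regression [19]. Dey [20] shows that Oja's rule needs order $N\log N$ samples to find a spike.

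In this paper the Chebyshev recursion is driven by one raw sample per step. Its noise is allowed to grow by a small power of $k$, and this buys a factor $\log k$ in sample size. A single neuron then measures $E_k$ to any fixed accuracy from $O(k/\log k)$ samples, under the moment condition (1) below. A lower bound for coordinate inputs, adapted from the discrete theory, shows that unlimited memory does not improve the worst-case order. That bound says nothing about Gaussian inputs. For these, a matching bound is proved against all one-pass algorithms with at most $k^{3/2-\alpha}$ bits. The guarantee for the neuron and this Gaussian bound are the main contributions.

Section II develops the learning rule. Section III states the results, whose proofs are in the appendices. Section IV gives two applications, and Section V concludes.

## II. Energy Measurement and Optimal Data Reduction

Let $x_0,\dots,x_{n-1}$ be independent copies of $x\in\mathbb R^N$, and let $\Sigma=\mathbb E[xx^T]$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_i=0$ for $i>N$. We assume

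$$\operatorname{tr}\Sigma\le1,\qquad \mathbb E\big[\|x\|^2xx^T\big]\preceq3\Sigma. \tag{1}$$

This holds whenever $\|x\|\le1$. It also holds for every zero-mean Gaussian input with $\operatorname{tr}\Sigma\le1$, where the fourth-moment matrix is $(\operatorname{tr}\Sigma)\Sigma+2\Sigma^2$. Logarithms are natural, and $C,c$ denote positive constants that may change from line to line.

The energy can be written as

$$E_k=\operatorname{tr}\Sigma-\max_{\tau\ge0}\Big\{\sum_i\min(\lambda_i,\tau)-k\tau\Big\}, \tag{2}$$

with the maximum attained at $\tau=\lambda_{k+1}\le1/k$. It is therefore enough to estimate the trace and the sum in (2) for small $\tau$.

### A. Learning Rule

Choose $1\le\beta\le n$ and set $\eta=\beta/n$. Let $g$ be a vector of $N$ independent random signs, and start from $w_0=g$, $v_0=0$. The neuron is updated by

$$h_t=w_t^Tx_t,\qquad v_{t+1}=v_t-\eta_th_tx_t,\qquad w_{t+1}=w_t+v_{t+1}, \tag{3}$$

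where $\eta_0=\eta/2$ and $\eta_t=\eta$ for $t\ge1$. The measured quantity is

$$y_t=-\eta^{-1/2}g^Tv_{t+1}=\eta^{-1/2}\sum_{r\le t}\eta_r\,h_r\,(g^Tx_r). \tag{4}$$

Like the variance estimate in [1], it is a running sum of products of outputs.

The weights are not meant to converge. Along the $i$th eigenvector, their mean oscillates at the frequency $\omega_i\in[0,\pi/3]$ defined by $2\sin(\omega_i/2)=\sqrt{\eta\lambda_i}$. Appendix A shows that

$$\mathbb Ey_t=\sum_i\sqrt{\lambda_i}\,\sin\big((t+\tfrac12)\omega_i\big),\qquad \operatorname{Var}y_t\le5e^{4\beta}. \tag{5}$$

Thus the neuron observes a sine transform of the whole spectrum, with a variance bound that does not depend on $N$.

### B. Reading Out the Energy

Let $p$ be the largest odd integer not exceeding $\eta^{-1/2}$, and let $J=\lfloor n/p\rfloor$. Record $y_t$ at the times $t_j=pj+(p-1)/2$, $0\le j<J$. Also accumulate $\hat T=n^{-1}\sum_t\|x_t\|^2$.

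Put $P=\pi/(p\sqrt\eta)$, so that $\pi\le P<3\pi$, and define

$$\nu_j=\frac{(j+\frac12)\pi}{P},\qquad b_j(\tau)=\frac2P\int_0^P\min(s,\tau/s)\sin(\nu_js)\,ds.$$

Let $\kappa$ be the Parzen window. It is the characteristic function of a random variable $Z$ with density proportional to $(\sin(z/4)/z)^4$. It vanishes outside $[-1,1]$, and $\mathbb EZ^2=12$. The estimate is

$$\hat F(\tau)=\sum_{j<J}\kappa\Big(\frac{j+\frac12}{J}\Big)b_j(\tau)\,y_{t_j},\qquad
\hat E_k=\hat T-\max_{0\le\tau\le2/k}\{\hat F(\tau)-k\tau\}, \tag{6}$$

clipped to $[0,1]$. It is evaluated after the pass, and the same record serves every $k$.

## III. Convergence Analysis

*Theorem 3.1:* Assume (1) and $1\le\beta\le n$.

1) The pass takes $O(N)$ operations per sample and stores $3N+3\sqrt{\beta n}+O(1)$ numbers.
2) For all integers $1\le k_1\le k_2$, with an absolute constant $C$,
$$\mathbb E\max_{k_1\le k\le k_2}|\hat E_k-E_k|\le C\Big(\sqrt{\frac{k_2}{\beta n}}+\frac{e^{2\beta}}{\sqrt{k_1}}\Big). \tag{7}$$
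3) If $n\le N^2$ and $e^\beta\le N$, then (7) also holds with $O(\log N)$ bits per stored number.

*Proof:* See Appendix A.

An *$S$-bit algorithm* has at most $2^S$ states. It updates its state by $M_{t+1}=\Phi_t(M_t,x_t)$ and outputs a function of $M_n$. The maps $\Phi_t$ are arbitrary Borel functions, so computation is unrestricted. A randomized algorithm may also use unlimited randomness that is independent of the data.

*Theorem 3.2:* For $0<\alpha<1/2$ there are $c>0$ and $D_0$ with the following property. Suppose that

$$D\ge D_0,\quad S\le D^{3/2-\alpha},\quad n\le D^3,\quad 0<\Theta\le1,\quad n\Theta^2\le cD\log D.$$

Let $u$ be uniform on the unit sphere of $\mathbb R^D$. Given $u$, draw $n$ independent samples from $\mathcal N(0,I-\theta uu^T)$. Let $a(\theta)$ be the expected output of a deterministic $S$-bit algorithm with outputs in $[0,1]$. Then some polynomial of degree at most $6\log D$ is within $D^{-2}$ of $a(\theta)$ for all $\theta\in[0,\Theta]$ with $\theta<1$.

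*Proof:* See Appendix B.

*Theorem 3.3:* For $0<\alpha<1/2$ there are $c>0$ and $k_0$ such that the following hold when $k\ge k_0$ and $N\ge2k$. Put $\rho=\min\{1,\sqrt{k/(n\log k)}\}$.

1) Every estimator of $E_k$ has expected error at least $c\rho$ for some input law with $\|x\|\le1$.
2) If $n\le k^2$ and $S\le k^{3/2-\alpha}$, every randomized $S$-bit algorithm has expected error at least $c\rho$ for some zero-mean Gaussian input with $\operatorname{tr}\Sigma\le1$.

*Proof:* See Appendix C.

*Corollary 3.4:* Fix $0<\alpha<1/2$. Let $k$ be large, $N\ge2k$, and $k/\log k\le n\le k^{2-\alpha}$. Up to factors depending only on $\alpha$, the minimax expected error for $E_k$ is

$$\sqrt{\frac{k}{n\log k}}$$

in each of the following settings, and the neuron attains it in both:

1) all inputs satisfying (1), with unrestricted estimators;
2) zero-mean Gaussian inputs with $\operatorname{tr}\Sigma\le1$, with $S$-bit algorithms, where $CN\log N\le S\le k^{3/2-\alpha}$.

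*Proof:* Take $\beta=(\alpha/8)\log k$ and $k_1=k_2=k$. The second term in (7) is $k^{-1/2+\alpha/4}$, whereas the stated rate is at least $k^{-1/2+\alpha/2}/\sqrt{\log k}$. Also $\sqrt{\beta n}\le k$, and the conditions of Theorem 3.1(3) hold. Theorem 3.3 gives the lower bounds. ∎

*Remarks:*

1) Measuring the energy takes fewer samples than retaining it. Let $N=2k$, and take Gaussian inputs with $\Sigma$ of unit trace and proportional to $I+\theta Q$. Here $Q$ is an unknown projector of rank $k$, and $\theta=\min\{1,\sqrt{k/n}\}$. The lower bound for subspace estimation in [4] gives $\mathbb E\|\hat Q-Q\|_F^2\ge ck$ in the worst case. A rank-$k$ projector $\hat Q$ loses energy $\theta\|\hat Q-Q\|_F^2/(2k(2+\theta))$, so its expected loss is at least $c\theta$.
2) An algorithm that stores the sample covariance can locate $u$ once $n\theta^2$ is a large multiple of $D$. The memory restriction in Theorem 3.2 is used only to exclude such localization, in Lemma B.2.

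## IV. Applications

The following are consequences of Theorem 3.1. No simulations are reported.

### A. Choosing the Number of Neurons

Let $E^*$ be a target energy, and let $\varepsilon$ be the maximal error in (7). Let $\hat k$ be the first $k\in[k_1,k_2]$ with $\hat E_k\ge E^*$, when one exists. Then $E_{\hat k}\ge E^*-\varepsilon$, and no smaller $k$ in the range retains $E^*+\varepsilon$.

For large $k_2$, take $k_1=\lceil\sqrt{k_2}\rceil$ and $\beta=(\log k_2)/16$. The second term in (7) is then at most $k_2^{-1/8}$. Any fixed expected accuracy over the whole range is reached with $O(k_2/\log k_2)$ samples, which is too few even to span $k_2$ dimensions.

### B. Image Filtering

In the speckle model of [1], with equal pixel variances, noisy blocks have covariance $\Sigma_y=\mu^2\Sigma_x+\sigma^2I$. Suppose that $\mu\ne0$ and $\sigma^2$ are known, and that the noisy blocks are sampled independently and satisfy (1). An ideal eigenfilter of order $k$ passes the clean-image energy

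$$E_k(\Sigma_x)=\big(E_k(\Sigma_y)-k\sigma^2\big)/\mu^2.$$

The neuron therefore measures this energy from noisy blocks, with the error (7) divided by $\mu^2$, before any filter is trained.

## V. Conclusion

For independent inputs satisfying (1), and in the range of Corollary 3.4, one oscillating neuron measures the energy of $k$ principal components with the best worst-case order of error available to any estimator. Restricting to Gaussian inputs does not improve this order for one-pass algorithms with at most $k^{3/2-\alpha}$ bits.

The guarantee is additive, and the rule needs the sample size and a bound on the input scale in advance. Dependent inputs, and the Gaussian problem with larger memory, are not treated here.

## Appendix A: Proof of Theorem 3.1

Part 1 follows from (3) and $J\le3n\sqrt\eta=3\sqrt{\beta n}$.

*Proof of (5).* Define $\Omega$ by $\cos\Omega=I-\eta\Sigma/2$, with eigenvalues $\omega_i$, and put $\Delta_t=x_tx_t^T-\Sigma$. Then (3) gives

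$$w_1=(\cos\Omega)g-\eta_0\Delta_0g,\qquad w_{t+1}=2(\cos\Omega)w_t-w_{t-1}-\eta\Delta_tw_t.$$

The solution is

$$w_t=\cos(t\Omega)g-\sum_{r<t}\eta_r\frac{\sin((t-r)\Omega)}{\sin\Omega}\,\Delta_rw_r, \tag{A.1}$$

where the quotient is defined by continuity at zero. Given $g$, the summands are martingale differences.

Let $e_t=\mathbb E[w_t^T\Sigma w_t]$. By (1), $\mathbb E\|\Delta_rw_r\|^2\le3e_r$. Moreover,

$$\sin^2\omega_i=\eta\lambda_i(1-\eta\lambda_i/4)\ge\tfrac34\eta\lambda_i.$$

Orthogonality in (A.1) gives $e_t\le1+4\eta\sum_{r<t}e_r$, and hence

$$e_t\le(1+4\eta)^t. \tag{A.2}$$

Taking differences in (A.1) yields

$$y_t=g^T\Sigma^{1/2}\sin\big((t+\tfrac12)\Omega\big)g+\eta^{-1/2}\sum_{r\le t}\eta_r\,g^TG_{t-r}\Delta_rw_r,$$

where $G_m=\cos((m+\frac12)\Omega)/\cos(\Omega/2)$ satisfies $\|G_m\|^2\le4/3$. The first term has the mean stated in (5), and variance at most $2\operatorname{tr}\Sigma\le2$.

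Write $w_r=A_rg$, where $A_r$ depends only on earlier inputs. Random signs satisfy $\mathbb E(a^Tg)^2(b^Tg)^2\le3\|a\|^2\|b\|^2$. Bounding a conditional variance by the second moment, and then using (1), we obtain

$$\mathbb E(g^TG_m\Delta_rw_r)^2\le3\,\mathbb E\big[\|G_mx_r\|^2\|A_r^Tx_r\|^2\big]\le12e_r.$$

Therefore $\operatorname{Var}y_t\le2+12\eta\sum_{r<n}e_r\le5e^{4\beta}$.

*Fluctuation of the readout.* Fix $\tau\le2$ and put $a=\sqrt\tau$. Extend $q(s)=\min(s,\tau/s)$ from $[0,P]$ to the real line, making it odd about $0$ and even about $P$. Then $q$ is 1-Lipschitz and $|q|\le a$. Its sine coefficients satisfy

$$|b_j(\tau)|\le C\min(\tau,\nu_j^{-2}).$$

The first bound holds because the sine integral is bounded. The second follows from two integrations by parts, since $q'$ has bounded variation on $[0,P]$. As $\nu_j\ge(j+\frac12)/3$, (5) gives

$$\mathbb E\sup_{\tau\le2/k_1}|\hat F(\tau)-\mathbb E\hat F(\tau)|\le Ce^{2\beta}\sum_j\min(k_1^{-1},\nu_j^{-2})\le\frac{Ce^{2\beta}}{\sqrt{k_1}}. \tag{A.3}$$

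*Bias of the readout.* Put $\delta=1/(Jp\sqrt\eta)\le2/\sqrt{\beta n}$ and $s_i=\sqrt{\lambda_i}$. Define

$$q_\delta(s)=\mathbb Eq(s+\delta Z)=\sum_{j<J}\kappa(\delta\nu_j)b_j(\tau)\sin(\nu_js).$$

By (5), $\mathbb E\hat F(\tau)=\sum_is_iq_\delta(\omega_i/\sqrt\eta)$. Since $|\omega_i/\sqrt\eta-s_i|\le\eta s_i^3$, this is within $\eta$ of

$$F(\tau)=\sum_is_iq_\delta(s_i).$$

Fix $k$. We may assume $\delta\sqrt k\le1$, since otherwise clipping already bounds the error by $\delta\sqrt k$.

For $0\le s\le1$ and every real $z$, we have $s\,q(s+z)\le\tau+a|z|$. If $|s+z|\le P$, this follows from $(s+z)q(s+z)\le\tau$. Otherwise $|z|\ge2$, and $|q|\le a$ suffices. Also $q_\delta(s)\le s$, because $q_\delta$ is odd and 1-Lipschitz. Since $\mathbb E|Z|<4$,

$$s\,q_\delta(s)\le\min(s^2,\tau+4a\delta).$$

Consequently, for every $\tau\le2/k$,

$$F(\tau)-k\tau\le\sum_{i>k}\lambda_i+6\delta\sqrt k. \tag{A.4}$$

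For the opposite inequality, take $\gamma=\delta/\sqrt k$ and $\tau=\lambda_{k+1}+\gamma\le2/k$. If $i\le k$, the Lipschitz property gives

$$s_iq_\delta(s_i)\ge\min(\lambda_i,\tau)-4\delta s_i\ge\tau-\gamma-4\delta s_i.$$

If $i>k$, use $q'=1$ on $(-a,a)$ and Chebyshev's inequality:

$$s_i-q_\delta(s_i)\le\int_0^{s_i}2\,\mathbb P(\delta|Z|\ge a-s)\,ds\le\frac{24\delta^2s_i}{a(a-s_i)}\le\frac{48\delta^2s_i}{\gamma}.$$

The last step uses $2a(a-s_i)\ge\tau-\lambda_i\ge\gamma$. Summing, with $\sum_{i\le k}s_i\le\sqrt k$, gives

$$F(\tau)-k\tau\ge\sum_{i>k}\lambda_i-53\delta\sqrt k. \tag{A.5}$$

Finally, $\operatorname{Var}\hat T\le3/n$. Both $n^{-1/2}$ and $\eta$ are at most the expression in parentheses in (7). To see this, distinguish whether $k_1\ge\beta$ for the former and whether $k_1\le n^2$ for the latter. Part 2 now follows from (A.3)–(A.5).

*Word length.* Round every stored number to a multiple of $N^{-C}$ after each step. The map from $(w_r,v_r)$ to any later state is linear and independent of the past. Repeating (A.1) and (A.2) from an arbitrary initial state, with $|\sin(m\omega)/\sin\omega|\le n$, bounds its mean-square gain by $e^{4\beta}$ times a polynomial in $n$. This is at most a fixed power of $N$.

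By the triangle inequality in $L^2$, a large enough $C$ makes the rounding error in $\hat T$ and in each $y_t$ at most $1/n$. The estimate (A.3) shows in the same way that the output changes by $O(1/n)$ in expectation.

All stored numbers also have mean square bounded by a fixed power of $N$. By Markov's inequality, they all remain below $N^{C'}$ except with probability $1/n$. Output zero if this bound is exceeded. This proves part 3. ∎

## Appendix B: Proof of Theorem 3.2

Symbols introduced here are local to this appendix. Constants may depend on $\alpha$, and $D$ is large. Let $\sigma$ be the uniform probability on the unit sphere, and let $\sigma_V$ be that on the unit sphere of a subspace $V$. Three published facts are used.

* *Section inequality* [21], [22]. If $A$ is a Borel subset of the sphere and $V$ is a uniformly random $d$-dimensional subspace, then
$$\mathbb E\,\sigma_V(A)^D\le\sigma(A)^d. \tag{B.1}$$
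This is the Busemann–Straus–Grinberg inequality for bounded Borel sets, applied to the cone over $A$ in the unit ball.
* *Hypercontractivity* [23]. A spherical harmonic $Y$ of degree $j$ satisfies $\|Y\|_q\le(q-1)^{j/2}\|Y\|_2$ for $q\ge2$.
* *Bakry–Émery concentration* [24]. If $\operatorname{Ric}+\operatorname{Hess}U\succeq\varkappa>0$, then under the probability proportional to $e^{-U}\sigma$, an $l$-Lipschitz function deviates from its mean by more than $s$ with probability at most $2e^{-\varkappa s^2/(2l^2)}$.

### A. The Memory Cannot Localize the Hidden Direction

*Lemma B.1:* There is an absolute $c_1>0$ with the following property. Let the rows of $X$ be $b$ samples from the model of Theorem 3.2, where $b\theta^2\le c_1D$. Let $m(X)$ take at most $2^S$ values, and let the Borel sets $A_m$ satisfy $\sigma(A_m)\le e^{-h}$, with $h\ge0$. Then

$$\mathbb P(u\in A_{m(X)})\le3\cdot2^{S/D}e^{-h/2}+2e^{-D}.$$

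*Proof:* Put $r=\lfloor D/2\rfloor$ and $d=D-r$. If $V$ is a uniformly random $d$-dimensional subspace, coupled to $X$ in any way, then (B.1) gives

$$\mathbb E\,\sigma_V(A_{m(X)})\le\Big(\sum_m\mathbb E\,\sigma_V(A_m)^D\Big)^{1/D}\le2^{S/D}e^{-h/2}. \tag{B.2}$$

Suppose first that $b\le r$. Generate each sample as $\sqrt\theta\,x'+\sqrt{1-\theta}\,x''$, with independent $x'\sim\mathcal N(0,I-uu^T)$ and $x''\sim\mathcal N(0,I)$. Draw further copies of $x'$ until there are $r$, and let $V$ be their orthogonal complement. Given all these vectors, $u$ has law $\sigma_V$. Thus (B.2) proves the claim.

Suppose next that $b>r$, so that $\theta^2\le2c_1$. The conditional law $Q_X$ of $u$ is proportional to $e^{-f(u)/2}\sigma(du)$, where

$$f(u)=u^TYu,\qquad Y=\frac{\theta}{1-\theta}\big(X^TX-\lambda_{\min}(X^TX)I\big).$$

The Gaussian singular value bound [25, Theorem 4.6.1] gives $\|X^TX-bI\|\le C\sqrt{bD}+\theta b$ with probability at least $1-2e^{-D}$. For small $c_1$, the rotation-invariant event $\|Y\|\le D/8$ therefore has at least this probability.

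On this event, $f$ is $(D/4)$-Lipschitz and

$$\operatorname{Ric}+\operatorname{Hess}(f/2)\succeq D-2-D/8\ge D/2.$$

Let $\bar f$ be the mean of $f$ under $Q_X$. Then $Q_X(|f-\bar f|>s)\le2e^{-4s^2/D}$, and so $\int e^{2(f-\bar f)^2/D}dQ_X\le3$.

The function $z=(f-\bar f)/r$ satisfies $|z|\le1/2$. Hence

$$e^{-rz/2}\le(1+z)^{-r/2}\le e^{-rz/2}\,e^{2(f-\bar f)^2/D}.$$

It follows that $Q_X\le3Q'_X$, where $Q'_X$ is the probability proportional to

$$(u^TBu)^{-r/2}\sigma(du),\qquad B=(1-\bar f/r)I+Y/r\succ0.$$

Envelopes of this kind are used for rejection sampling in [26].

The law $Q'_X$ is a mixture of the laws $\sigma_V$, a known property of ellipsoids [27]. To verify it, let $G$ have $r$ independent $\mathcal N(0,B)$ rows. The density of $Gu$ at zero is $(2\pi u^TBu)^{-r/2}$. Apply the coarea formula on $\{(G,u):Gu=0\}$ in both orders. For Borel $A$, it gives

$$\int_A(u^TBu)^{-r/2}d\sigma=C_D\,\mathbb E\big[\det(GG^T)^{-1/2}\sigma_{\ker G}(A)\big],$$

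with $C_D$ depending only on $D$.

Draw $V$ from the resulting mixing law. This construction commutes with rotations, and the law of $X$ conditioned on the event is rotation invariant. Thus $V$ is uniform, and (B.2) completes the proof. ∎

The next lemma iterates this bound over batches. A reduction of each batch to a random subsphere also appears in [19], for regression.

*Lemma B.2:* Put $K=D^{(1-\alpha)/2}$. Under the hypotheses of Theorem 3.2, with $c$ small, every $t\le n$ and every family of Borel sets with $\sigma(A_m)\le e^{-K}$ satisfy

$$\mathbb P(u\in A_{M_t})\le\exp(-D^{1/10}).$$

*Proof:* Split the first $t$ samples into $T$ batches of length at most $c_1D/\Theta^2$. For small $c$, we can arrange that $8^T\le8D^{\alpha/4}$. If $8(S/D+2)\le h\le D$, the bound in Lemma B.1 is at most $e^{-h/4}$.

Consider a batch whose final states are assigned sets of measure at most $e^{-h}$. For each initial state $m$, let $A'_m$ contain those $u$ for which the batch, started at $m$, has conditional probability greater than $e^{-h/8}$ of ending in a state whose set contains $u$. Markov's inequality gives $\sigma(A'_m)\le e^{-h/8}$. Given $u$, the batch is independent of its initial state. Therefore

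$$\mathbb P(u\in A_{M_{\rm end}})\le\mathbb P(u\in A'_{M_{\rm start}})+e^{-h/8}.$$

Iterate backward from $h=K$. Every exponent is at least $h_*=D^{1/2-3\alpha/4}/8$, which exceeds $8(S/D+2)$ for large $D$. The state $M_0$ is fixed, so the total probability is at most $(T+1)e^{-h_*}\le\exp(-D^{1/10})$. ∎

### B. A Bound on Low-Order Harmonics

Let $\Pi_j$ project onto the spherical harmonics of degree $j$, a space of dimension $d_j$. These dimensions are nondecreasing, and $d_j\ge(D/(2j))^j$ for $j\ge1$. Define

$$R=\lceil32/\alpha\rceil,\qquad\Pi=\sum_{j\le R}\Pi_j,\qquad\|F\|_\pm^2=\sum_jd_j^{\pm1/2}\|\Pi_jF\|_2^2.$$

The two norms are dual under integration against $\sigma$. Write $\mathbb E_0$ for expectation over $x\sim\mathcal N(0,I)$. Let $\zeta=u^Tu'$ for independent uniform $u,u'$. Its density is proportional to $(1-\zeta^2)^{(D-3)/2}$.

*Lemma B.3:* Suppose that $\mathbb E_0[\ell(x,u)\overline{\ell(x,u')}]=\mathcal K(u^Tu')$, with $\mathcal K$ bounded. Then every bounded $F$ satisfies

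$$\mathbb E_0\|\Pi(\ell(x,\cdot)F)\|_-^2\le C\,\|\mathcal K(\zeta)\|_4\,\|F\|_-^2.$$

*Proof:* Let $p_j$ be the orthonormal polynomials of $\zeta$, with $p_j(1)>0$. The kernel of $\Pi_j$ is $\sqrt{d_j}\,p_j(u^Tu')$. By the Funk–Hecke formula, a kernel $H(u^Tu')$ acts in degree $i$ as multiplication by $d_i^{-1/2}\mathbb E[p_iH]$. The left side of the claim therefore equals

$$\sum_id_i^{-1/2}\|\Pi_iF\|_2^2\;\mathbb E\Big[p_i\,\mathcal K\sum_{j\le R}p_j\Big].$$

Apply Hölder's inequality, with $\|p_i\|_2=1$ and $\|p_j\|_4\le3^{j/2}$. ∎

### C. Construction of the Polynomial

The likelihood ratio of one sample with respect to $\mathcal N(0,I)$ has the Hermite expansion

$$\ell_\theta(x,u)=\sum_{j\ge0}\frac{(-\theta)^j}{2^jj!}\operatorname{He}_{2j}(u^Tx).$$

Distinct terms are orthogonal. In Lemma B.3, the $j$th term contributes the kernel $4^{-j}\binom{2j}{j}|\theta|^{2j}\zeta^{2j}$. Let $\tilde\ell_\theta$ be the sum over $j\le R'=2R+14$. It is defined for complex $\theta$.

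Let $\psi_{n,m}$ be the output in state $m$, regarded as a constant function of $u$. Define backward

$$\psi_{t,m}=\Pi\,\mathbb E_0\big[\tilde\ell_\theta(x,\cdot)\,\psi_{t+1,\Phi_t(m,x)}\big],\qquad\tilde a(\theta)=\int\psi_{0,M_0}\,d\sigma.$$

Then $\tilde a$ is a polynomial in $\theta$.

For $|\theta|\le2\Theta$, the function $\tilde\ell_\theta-1$ has mean zero, and its kernel has $L^4$ norm at most $C\Theta^2/D$. For $F=\Pi F$, Lemma B.3 thus gives

$$\mathbb E_0\|\Pi(\tilde\ell_\theta F)\|_-^2\le(1+C\Theta^2/D)\|F\|_-^2.$$

By duality and Cauchy–Schwarz, one backward step multiplies $\max_m\|\psi_{t,m}\|_+^2$ by at most $1+C\Theta^2/D$. If $c$ is small enough, then

$$\|\psi_{t,m}\|_+\le D\quad\text{and}\quad|\tilde a(\theta)|\le D\qquad(|\theta|\le2\Theta). \tag{B.3}$$

### D. The Approximation Error

Now let $\theta\in[0,\Theta]$ with $\theta<1$. Put

$$\chi_{t,m}=\mathbb E_0\big[\ell_\theta(x,\cdot)\,\psi_{t+1,\Phi_t(m,x)}\big].$$

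Its value at $u$ is the conditional mean of $\psi_{t+1,M_{t+1}}(u)$, given $u$ and $M_t=m$. Telescoping gives

$$a(\theta)-\tilde a(\theta)=\sum_{t<n}\mathbb E\big[e'_{t,M_t}(u)+e''_{t,M_t}(u)\big], \tag{B.4}$$

where $e'=(I-\Pi)\chi$ and $e''=\Pi\chi-\psi$. Every $F=\Pi F$ satisfies

$$\|F\|_\infty\le\Big(\sum_{j\le R}d_j\Big)^{1/2}\|F\|_2\le D^R\|F\|_2. \tag{B.5}$$

The kernel of $\ell_\theta-\tilde\ell_\theta$ is at most $\zeta^{2R'+2}/(1-\zeta^2)$, whose $L^4$ norm is at most $CD^{-R'-1}$. Lemma B.3, duality, (B.3) and (B.5) give

$$\|e''\|_\infty\le CD^{R+1-(R'+1)/2}\le D^{-6}.$$

For $e'$, note first that $\chi(u)$ is an average of values $\psi_{t+1,m}(u)$. Thus $\|\chi\|_\infty\le D^{R+1}$ and $\|e'\|_\infty\le2D^{2R+1}$.

We show next that $e'$ is small outside a very small set, using a level inequality as in [28]. Let $\sigma(A)\ge e^{-K}$ and $F=1_A/\sigma(A)$. For $1\le j\le K$, Hölder's inequality and hypercontractivity with $q=2K/j$ give

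$$\|\Pi_jF\|_2^2\le(2eK/j)^j.$$

Also $\|F\|_2^2\le e^K$. Using $K^2/D=D^{-\alpha}$ and the lower bound on $d_j$, we obtain

$$\|(I-\Pi)F\|_-^2\le\sum_{j>R}(60D^{-\alpha})^{j/2}+e^Kd_{\lceil K\rceil}^{-1/2}\le CD^{-16}.$$

The kernel of $\ell_\theta$ is at most $(1-\zeta^2)^{-1/2}$, whose $L^4$ norm is bounded. Since $\psi=\Pi\psi$, Lemma B.3 and (B.3) give

$$\Big|\int Fe'_{t,m}\,d\sigma\Big|=\Big|\mathbb E_0\int\Pi\big(\ell_\theta\,(I-\Pi)F\big)\,\psi_{t+1,\Phi_t(m,x)}\,d\sigma\Big|\le CD^{-7}.$$

Consequently, each of the sets $\{e'_{t,m}>D^{-6}\}$ and $\{e'_{t,m}<-D^{-6}\}$ has measure below $e^{-K}$. Lemma B.2 yields

$$\mathbb E|e'_{t,M_t}(u)|\le D^{-6}+4D^{2R+1}\exp(-D^{1/10})\le2D^{-6}.$$

By (B.4), $|a-\tilde a|\le3nD^{-6}\le3D^{-3}$.

Finally, Cauchy's estimate and (B.3) bound the $j$th coefficient of $\tilde a$ by $D(2\Theta)^{-j}$. Discarding the terms of degree above $6\log D$ changes $\tilde a$ by at most $D^{-3}$ on $[0,\Theta]$. The total error is at most $D^{-2}$. ∎

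## Appendix C: Proof of Theorem 3.3

We compare two priors with matching moments, as in [8] and [29], and exchange one eigenvalue at a time. Put $L=\lceil6\log k\rceil$.

*The priors.* Let $\mathcal J$ be the Jackson probability density on $[-\pi,\pi]$, proportional to $(\sin(L\phi/2)/\sin(\phi/2))^4$. It has degree $2L-2$ and nonnegative cosine coefficients. It satisfies $\mathcal J(0)\ge cL$ and $\int\phi^2\mathcal J\le C/L^2$.

Let $\pi_0$ and $\pi_1$ be the laws of $\xi=\sin\phi$ under the densities $\mathcal J(1-\cos4L\phi)$ and $\mathcal J(1+\cos4L\phi)$, respectively. Write $\mathcal J\cos4L\phi=\sum_jc_j\cos j\phi$. The $c_j$ are nonnegative and vanish unless $2L<j<6L$. Hence the two laws are symmetric, have equal moments through order $2L$, and satisfy $\mathbb E\xi^2\le C/L^2$.

The Fourier series of $|\sin\phi|$, together with $\sum_jc_{2j}=(\mathcal J(0)+\mathcal J(\pi))/2$, gives

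$$\mathbb E_{\pi_0}|\xi|-\mathbb E_{\pi_1}|\xi|=8\sum_{j\ge1}\frac{c_{2j}}{4j^2-1}\ge\frac{\mathcal J(0)}{9L^2}\ge\frac cL. \tag{C.1}$$

For a small constant $c_*$ depending on $\alpha$, set

$$\tau=\frac1{8k},\qquad b=c_*\min\big\{\sqrt{L/n},\,L\sqrt\tau\big\},\qquad\mu=(\sqrt\tau+b\xi)^2,\qquad\Lambda=(\sqrt\tau+b)^2.$$

The mean of $\mu$ is the same under both priors and is at most $2\tau$. By symmetry,

$$\mathbb E|\mu-\tau|=\mathbb E\max\{2b\sqrt\tau|\xi|,\,b^2\xi^2\}.$$

This exceeds $2b\sqrt\tau\,\mathbb E|\xi|$ by at most $Cb^2/L^2$. For small $c_*$, (C.1) therefore implies

$$\Delta:=\mathbb E_{\pi_0}(\mu-\tau)_+-\mathbb E_{\pi_1}(\mu-\tau)_+\ge\frac{cb\sqrt\tau}{L}. \t{}$$

Under either prior, $\mathbb E(\mu-\tau)^2\le(8\tau b^2+2b^4)\mathbb E\xi^2\le C\tau b^2$.

The variable $\theta=1-\mu/\Lambda$ is quadratic in $\xi$, so its first $L$ moments agree under the two priors. It is almost surely less than one, and

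$$0\le\theta\le\Theta:=\min\{1,4b/\sqrt\Lambda\},\qquad n\Lambda\Theta^2\le16c_*^2L. \tag{C.2}$$

*Reduction to a test.* The spectrum consists of $k'=\lfloor k/2\rfloor$ independent copies $\mu_i$ of $\mu$, together with $k$ copies of $\tau$. In the Gaussian case, add $D-1$ copies of $\Lambda$, where $D=\lfloor1/(16\Lambda)\rfloor$. Then $ck/L^2\le D\le k/2$, so the list has at most $2k$ entries. Pad it with zeros.

Hoeffding's inequality gives

$$\mathbb P\Big(\sum_i\mu_i>\tfrac14\Big)\le e^{-ck/L^4}. \tag{C.3}$$

Outside this event, the trace is less than $1/2$.

At most $k$ eigenvalues exceed $\tau$, and at least $k$ are no smaller than $\tau$. Thus

$$E_k=k\tau+\sum_i(\lambda_i-\tau)_+.$$

The two prior means of $E_k$ differ by $k'\Delta\ge c\rho$. By Chebyshev's inequality, $E_k$ is within $k'\Delta/4$ of its prior mean except with probability $CL^2/k$.

Suppose that an estimator has expected error at most $k'\Delta/40$ on the relevant class. Test whether it exceeds the midpoint of the two means. Under each prior, this test errs with probability at most $1/10+o(1)$. Its two acceptance probabilities then differ by at least $1/2$.

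To obtain a contradiction, it suffices to show that changing the prior of one $\mu_i$ changes the acceptance probability by $o(1/k)$, whichever of the two priors is assigned to each of the others.

*1) Bounded inputs.* Let $x$ be the $j$th coordinate vector with probability equal to the $j$th listed eigenvalue, and zero otherwise. If the list sums to more than one, take $x=0$.

Condition on all $\mu_j$ with $j\ne i$. By (C.3), we may assume that their sum is at most $1/4$, at a cost of $o(1/k)$. Condition also on the positions and values of the samples other than zero and the $i$th coordinate vector. Their law does not depend on $\mu_i$.

There remain $n'\le n$ Bernoulli trials with success probability $q(1-\theta)$, for a fixed $q\le2\Lambda\le1/2$. Relative to $\theta=0$, their likelihood ratios at $\theta$ and $\theta'$ have inner product

$$\Big(1+\frac{q}{1-q}\theta\theta'\Big)^{n'}.$$

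Expand this expression and use the matching moments. By (C.2), the squared $L^2$ distance between the two mixture likelihood ratios is at most

$$\sum_{j>L}\frac{(4n\Lambda\Theta^2)^j}{j!}\le\sum_{j>L}(64ec_*^2)^j\le2^{-L}.$$

The total variation distance is at most $2^{-L/2}\le k^{-2}$, as required.

*2) Gaussian inputs.* Assign the $k$ eigenvalues $\tau$ to fixed coordinates. On another $k'+D-1$ coordinates, give the $\mu_j$ and the copies of $\Lambda$ a uniformly random orthonormal eigenbasis.

Condition on all $\mu_j$ with $j\ne i$ and on their eigenvectors. On the remaining $D$-dimensional subspace, the covariance is $\Lambda(I-\theta uu^T)$, with $u$ uniform. The input components outside this subspace are independent of $u$, of $\theta$, and of the components inside it.

Fix those outside components and the algorithm's randomness. The test is now a deterministic $S$-bit algorithm for the model of Theorem 3.2. For large $k$,

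$$S\le D^{3/2-\alpha/2},\qquad n\le D^3,\qquad n\Theta^2\le512c_*^2DL\le Cc_*^2D\log D.$$

For small $c_*$, Theorem 3.2 applies with $\alpha/2$. Its polynomial has degree at most $L$, so it has the same mean under both priors. The acceptance probability therefore changes by at most $2D^{-2}=o(1/k)$. Averaging over the fixed quantities completes the proof. ∎
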